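# Depth Selects In-Context Temporal Difference Learning: All Global Minimizers Converge to the TD Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer pretrained on many policy evaluation tasks can evaluate a new task from its context, and its learned parameters are observed to implement temporal difference (TD) learning. Wang, Chandra, and Zhang proved that the TD parameters of a looped linear Transformer drive a pretraining loss to zero as the depth $L$ grows. Many other parameters do the same, including those of residual gradient, so this leaves open why TD is selected.

We prove a converse for the same architecture and parameter space. Suppose the tasks have at least five states and the task distribution covers all transition matrices and orthonormal feature bases. Then every global minimizer of the depth-$L$ value error or Bellman error lies within $O(\log L/L)$ of the TD parameters. The same holds for the task-wise norm of the expected TD or Monte Carlo update, over any compact set containing those parameters. The rate is sharp for the value error. Counterexamples show that the theorem fails with fixed one-hot features, and when updates are averaged across tasks before the norm is taken.

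## 1 Introduction

In in-context reinforcement learning (ICRL, Laskin et al., 2023), a pretrained agent adapts to a new task through its input while its parameters stay frozen. The best understood case is policy evaluation. Wang et al. (2025a) found parameters $\theta^{\rm TD}$ under which each layer of a linear Transformer performs one step of TD (Sutton, 1988). They also observed that reinforcement pretraining recovers this structure. An explanation through the pretraining loss must answer two questions:

(i) Does $\theta^{\rm TD}$ make the loss small?

(ii) Must a parameter that minimizes the loss be close to $\theta^{\rm TD}$?

Wang et al. (2025b) answer Question (i). Their main theorem says that the norm of the expected update (NEU) at $\theta^{\rm TD}$ tends to zero with depth. It does not describe the minimizers at any finite depth. Moreover, with $n$ states, a $2n^2$-dimensional family of parameters has the same limiting property.

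We answer Question (ii) by comparing how fast the losses decay. Our contributions are as follows.

1. **(Inference Time Optimality)** The parameter $\theta^{\rm TD}$ attains the smallest worst-case Bellman error up to a constant factor. Parameters bounded away from it are exponentially worse, uniformly over the unbounded parameter space.
2. **(Global Minimizers of Pretraining Loss)** For four losses, and under a coverage assumption, all finite-depth global minimizers converge to $\theta^{\rm TD}$ at rate $\log L/L$. This identifies the update rule, the preconditioner, and the step size from the final output alone.
3. We give a counterexample for each of the three ways in which our formulation differs from that of Wang et al. (2025b).

## 2 Related Works

Xie et al. (2026a,b) extend Wang et al. (2025b) to chain of thought with sampled trajectories and to softmax attention. Both show that a constructed parameter is one global minimizer of a pretraining loss, which is Question (i). Liang and Lai (2026) and Mo et al. (2026) study control, training the network to imitate a teacher's update.

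The closest work on Question (ii) is Zhao et al. (2026). They observe that supervising the infinite-depth output cannot identify TD, since different step sizes share a fixed point. They obtain identifiability by supervising the TD iterates or updates. We supervise neither, and show that the output at a large *finite* depth suffices.

For in-context regression, Ahn et al. (2023) characterize one-layer minimizers, and Gatmiry et al. (2024) characterize looped minimizers. Xue et al. (2026) study how longer training-time reasoning moves minimizers toward gradient descent. The analysis of Gatmiry et al. rests on powers of symmetric matrices. Our iteration matrices are non-normal and involve both the transition matrix and its transpose.

Goyal and Grand-Clément (2022) and Lee and Ryu (2023) prove lower bounds for methods like value iteration. These assume a span condition and more states than iterations. We fix the number of states and allow matrix preconditioners and transposes, but require shared weights. Cycles are known obstacles to acceleration and appear in Goyal and Grand-Clément's work. We use them as test tasks.

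## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and $\rho$ for the spectral radius. Positive constants $c,C$ may change from line to line. They never depend on the depth or on the parameter being bounded.

### 3.1 Policy Evaluation

Fix $\gamma\in(0,1)$ and a number of states $n$. A task $\tau=(P,r,\Phi)$ consists of a stochastic matrix $P$, a reward vector $r$, and an orthogonal matrix $\Phi\in O(n)$ whose rows are the features $\phi(s)^\top$. Wang et al. (2025b) take $\Phi=I$. The value function is $v\doteq(I-\gamma P)^{-1}r$.

Under a task distribution $\nu$, we always assume that $P$ is almost surely irreducible and aperiodic and that $\mathbb E\|r\|^2<\infty$. Let $\mu$ be the stationary distribution, $D_\mu\doteq\operatorname{diag}(\mu)$, and $\|x\|_\mu^2\doteq x^\top D_\mu x$.

Let $\mathcal T$ be the compact set of all tasks with $r\in[-1,1]^n$. Its uniform distribution $\nu_0$ independently draws each row of $P$ from the simplex, $r$ from the cube, and $\Phi$ from Haar measure. We also set
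$$\bar P\doteq\mathbf 1\mathbf 1^\top/n,\qquad \omega(P)\doteq\det(P)\prod_{i,j}P_{ij}.$$

### 3.2 Linear Attention and Transformer

We use the space $\Theta^{\rm Looped}$ of Wang et al. (2025b). Its elements are $\theta=(u,A)$ with $u\in\mathbb R^{1\times2n}$ and $A\in\mathbb R^{2n\times2n}$. For a query state $s$,
$$Z_0=\begin{bmatrix}\Phi^\top&\phi(s)\\ \gamma\Phi^\top P^\top&0\\ r^\top&0\end{bmatrix},\qquad Z_{l+1}=Z_l+\begin{bmatrix}0&0\\u&1\end{bmatrix}Z_l\begin{bmatrix}I_n&0\\0&0\end{bmatrix}Z_l^\top\begin{bmatrix}A&0\\0&0\end{bmatrix}Z_l .$$
The prediction $\hat v_L(s)$ is the negative of the bottom-right entry of $Z_L$. The Bellman error is
$$\delta_L\doteq r+\gamma P\hat v_L-\hat v_L=(I-\gamma P)(v-\hat v_L).$$

### 3.3 In-Context Temporal Difference Learning

Make the invertible linear change of coordinates
$$u=(u_1^\top,u_2^\top),\qquad A^\top=\begin{bmatrix}-B_1&-B_2\\B_1+F_1&B_2+F_2\end{bmatrix}.$$
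Write $\theta=(u,B,F)$, where $B=(B_1,B_2)$ and $F=(F_1,F_2)$, and give these tuples the Euclidean norm. The TD parameter is $\theta^{\rm TD}=(0,B^{\rm TD},0)$ with $B^{\rm TD}=(I,0)$.

Let $U\doteq\Phi^\top P\Phi$, and let $\mathcal U$ be the set of all such matrices. Define
$$K\doteq B_1+\gamma B_2U^\top,\qquad G\doteq(I-\gamma U)K,\qquad N\doteq\gamma U(F_1+\gamma F_2U^\top),\qquad M\doteq I-G+N.$$
With $s_L(\lambda)\doteq\sum_{l<L}\lambda^l$, also define
$$S\doteq s_L(M),\qquad R\doteq I-GS,\qquad g\doteq u_1+\gamma Uu_2,\qquad h\doteq\Phi^\top r+g.$$

**Lemma 1.** *For all parameters, tasks, and depths,*
$$\hat v_L=\Phi KSh,\qquad \Phi^\top\delta_L=R\Phi^\top r-(I-R)g,\qquad R=M^L-NS.\tag{1}$$
*If $Mx=\lambda x$, then*
$$s_L(\lambda)Gx=x-Rx,\qquad \lambda^Lx=Rx+s_L(\lambda)Nx.\tag{2}$$
*If $\|R\|\le1/2$, then*
$$\|GN-NG\|\le4\|R\|\,\|I-M\|\,\|G\|.\tag{3}$$

The proof is in Appendix A.1. When $u=0$ and $F=0$, each layer adds $\Phi K\Phi^\top\delta_l$ to the prediction. In particular, $\theta^{\rm TD}$ gives $\hat v_{l+1}=r+\gamma P\hat v_l$ and $\delta_L=\gamma^LP^Lr$ for every $\Phi$.

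## 4 Inference Time Optimality

Define the worst-case error and the truncated distance to TD by
$$\mathcal E_L(\theta)\doteq\max_{\tau\in\mathcal T}\|\delta_L\|,\qquad d(\theta)\doteq\min\{1,\|\theta-\theta^{\rm TD}\|\}.$$
We have $\mathcal E_L(\theta^{\rm TD})\le\sqrt n\,\gamma^L$. Throughout this section, $n\ge5$.

**Theorem 1.** *There are $c>0$ and $L_0$, depending only on $n$ and $\gamma$, such that for all $L\ge L_0$ and all $\theta\in\Theta^{\rm Looped}$,*
$$\mathcal E_L(\theta)\ge c\,\bigl(\gamma+c\,d(\theta)\bigr)^L.$$

Three lemmas prepare the proof. Let $\varrho(B)\doteq\max_{U\in\mathcal U}\rho(I-G(U))$.

**Lemma 2.** *(a) If $\varrho(B)\le\gamma$, then $B=B^{\rm TD}$. (b) In a neighborhood of $B^{\rm TD}$, we have $\varrho(B)\ge\gamma+c\|B-B^{\rm TD}\|$.*

The proof is in Appendix A.2. Lemma 2 is the reason TD is selected: it uniquely minimizes the worst-case spectral radius. It remains to exclude cancellation between $M^L$ and $NS$ in (1), including for very large parameters.

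**Lemma 3.**

*(a) A polynomial in $U$ of degree at most four that vanishes on $\mathcal U$ vanishes identically.*

*(b) If $B\ne0$, then $G(U)$ is not nilpotent for some $U\in\mathcal U$.*

*(c) If $B\ne0$, $F\ne0$, and $GN=NG$ on $\mathcal U$, then $B=(bI,0)$ and $F=(fI,0)$ for scalars $b,f$.*

The proof is in Appendix A.3.

**Lemma 4.** *Let $L_k\to\infty$ and $(B^k,F^k)\to(B^*,F^*)$, with corresponding matrices $R_k$ and $M_*$. Suppose $\mathbb E_{\nu_0}[|\omega|\,\|R_k\|]\le\epsilon_k\to0$. If $M_*(U)$ has an eigenvalue of modulus less than $\beta<1$ for some $U\in\mathcal U$, then $\|F^k\|=O(\epsilon_k+\beta^{L_k})$.*

The proof is in Appendix A.4. By Lemma 4, an accurate final output forces the layers to compute TD errors. Theorem 1 is proved in Appendix A.5.

## 5 Global Minimizers of Pretraining Loss

On a task $\tau$, the expected TD and Monte Carlo (MC) pretraining updates are
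$$\Delta^\star_\tau(\theta)\doteq\sum_s\mu(s)\,\varepsilon^\star(s)\,\nabla_\theta\hat v_L(s),\qquad \varepsilon^{\rm TD}\doteq\delta_L,\quad\varepsilon^{\rm MC}\doteq v-\hat v_L.$$
They define a pooled and a task-wise NEU loss,
$$J_L^\star\doteq\|\mathbb E_\nu\Delta^\star_\tau\|_1\ \le\ \bar J_L^\star\doteq\mathbb E_\nu\|\Delta^\star_\tau\|_1.$$
Xie et al. (2026a) similarly take the norm before averaging over contexts. Theorem 2 and Corollary 1 of Wang et al. (2025b) state that $J_L^\star(\theta^{\rm TD})\to0$, and their proofs give the rate $O(L^2\gamma^L)$.

We also consider
$$\ell_L^{\rm val}\doteq\bigl(\mathbb E_\nu\|v-\hat v_L\|_\mu^2\bigr)^{1/2},\qquad \ell_L^{\rm Bell}\doteq\bigl(\mathbb E_\nu\|\delta_L\|_\mu^2\bigr)^{1/2}.$$
Multi-task MC is stochastic gradient descent on $\frac12(\ell_L^{\rm val})^2$.

**Assumption 1.** $n\ge5$, and $\nu\ge\kappa\nu_0$ as measures for some $\kappa>0$.

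Any task distribution with $n\ge5$ satisfies this after being mixed with an arbitrarily small fraction of $\nu_0$.

**Theorem 2.** *Let $\ell_L$ be $\ell_L^{\rm val}$ or $\ell_L^{\rm Bell}$ with $\Omega=\Theta^{\rm Looped}$. Alternatively, let $\ell_L$ be $\bar J_L^{\rm TD}$ or $\bar J_L^{\rm MC}$ with $\Omega$ any compact subset containing $\theta^{\rm TD}$.*

*(a) For every $n$ and $\nu$, we have $\ell_L(\theta^{\rm TD})\le C\gamma^L$.*

*Under Assumption 1, the following also hold for all sufficiently large $L$.*

*(b) Every $\theta\in\Omega$ satisfies $\ell_L(\theta)\ge L^{-C}(\gamma+c\,d(\theta))^L$.*

*(c) The minimum of $\ell_L$ over $\Omega$ is attained. Every $\theta\in\Omega$ with $\ell_L(\theta)\le\ell_L(\theta^{\rm TD})$, and hence every global minimizer, satisfies*
$$\|\theta-\theta^{\rm TD}\|\le C\frac{\log L}{L},\qquad \sup_{l\ge1}\max_{\tau\in\mathcal T}\|\hat v_l(\theta)-\hat v_l(\theta^{\rm TD})\|\le C\frac{\log L}{L}.$$
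*The constants and the depth threshold depend only on $n,\gamma,\nu,\Omega$.*

Part (a) contains the earlier theorem and removes its factor $L^2$. Part (c) is the converse. It says that every minimizer follows TD at every layer and on every task, although the loss involves only the last layer.

The proof uses three more lemmas.

**Lemma 5.** *For any $n$, let $\theta=(0,B,0)$ with $\varrho(B)<\beta<1$. On a ball around $\theta$, we have $\|M^l\|\le C\beta^l$ and $\|\nabla_\theta\hat v_l\|\le C(1+\|r\|)$ for all depths and tasks.*

The proof is in Appendix A.6.

**Lemma 6.** *Every polynomial $f$ of degree at most $k\ge2$ in the entries of $(P,r,\Phi)$ satisfies $\max_{\mathcal T}|f|\le k^C\,\mathbb E_{\nu_0}|\omega f|$.*

This is an inequality of the classical Nikolskii type. We include a proof in Appendix A.7.

**Lemma 7.** *In the setting of Theorem 2, suppose Assumption 1 holds. If $L$ is large, $\theta\in\Omega$, and $\ell_L(\theta)\le(\frac{1+\gamma}2)^L$, then $\mathcal E_L(\theta)\le L^C\ell_L(\theta)$.*

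The proof is in Appendix A.8. By Lemma 7, the average loss controls even the periodic and reducible tasks used in Lemma 2, which have probability zero. Theorem 2 is proved in Appendix A.9.

For multi-task MC, we also obtain exact minimizers of the original NEU loss and a matching lower bound on the rate.

**Corollary 1.** *Under Assumption 1, let $\theta_L$ be any global minimizer of $\ell_L^{\rm val}$, for $L$ large. Then $J_L^{\rm MC}(\theta_L)=0$ and $\theta_L\to\theta^{\rm TD}$. If $\nu=\nu_0$, then for large $L$,*
$$c\,\frac{\log L}{L}\le\|\theta_L-\theta^{\rm TD}\|\le C\,\frac{\log L}{L}.$$

The proof is in Appendix A.10.

## 6 Counterexamples

Theorem 2 compares losses at finite depth, varies the feature basis, and uses the task-wise NEU. None of these changes can simply be dropped.

**Proposition 1.**

*(a) For every $\nu$, all the losses in Section 5 tend to zero at every $(0,B,0)$ with $\varrho(B)<1$. These $B$ form an open subset of $\mathbb R^{2n^2}$, which contains $(\alpha I,-\alpha I)$ for small $\alpha>0$.*

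*(b) Suppose $\Phi=I$ almost surely and $\mu^\top r\ne0$ with positive probability. Let $\theta'=(0,B,0)$ with $B=(I+\frac{\gamma}{1-\gamma}\bar P,\,0)$. Then $\ell_L^{\rm val}(\theta')/\ell_L^{\rm val}(\theta^{\rm TD})\to0$.*

*(c) There is a $\nu$ satisfying Assumption 1 such that, for every even $L$, the pooled loss $J_L^{\rm TD}$ vanishes at a parameter whose prediction is identically zero.*

The proof is in Appendix A.11. The example in (a) is residual gradient (Baird, 1995), whose in-context implementation is due to Wang et al. (2025a). The parameter in (b) implements a known rank-one correction of value iteration (Bertsekas, 1995; Lee et al., 2024).

## 7 Limitations and Future Works

We retain the linear attention, sparsity pattern, and expected next features of Wang et al. (2025b). Our results locate global minimizers and do not show that training reaches them. The constants come partly from compactness and are not explicit.

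We do not treat $n\le4$, or the task-wise NEU on unbounded sets. We also do not show that the pooled TD loss has exact zeros near $\theta^{\rm TD}$. With fixed one-hot features, it remains open whether all minimizers approach TD up to corrections like that in Proposition 1(b).

## 8 Conclusion

Many looped Transformers compute the true value function at infinite depth. At large finite depth, the pretraining loss distinguishes them by their worst-case convergence rate. Under our coverage assumption, TD is the unique optimum of that rate, and all global minimizers converge to it.

## A Proof of Theoretical Results

We use the following standard facts about $n\times n$ matrices.

- **(S1)** If every matrix $X$ in a compact set has $\rho(X)<\beta$, then $\|X^l\|\le C\beta^l$ uniformly. This follows from Cauchy's formula on $|z|=\beta$.
- **(S2)** Eigenvalues are continuous, and $|\rho(X)-\rho(Y)|\le C\|X-Y\|^{1/n}$ on bounded sets (Ostrowski).
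- **(S3)** A simple eigenvalue is a smooth function of the matrix. At a normal matrix with unit eigenvector $z$, its derivative in direction $Y$ is $z^*Yz$.

The set $\mathcal U$ is compact. It is connected, being a union of convex sets containing $I$. It contains every orthogonal matrix whose spectrum, with multiplicities, is that of a permutation matrix. Under $\nu_0$, the matrix $U$ has support $\mathcal U$ and is almost surely invertible with simple eigenvalue $1$.

### A.1 Lemma 1

The first $2n$ rows of $Z_l$ never change. Their context block is $X=\begin{bmatrix}I\\ \gamma U^\top\end{bmatrix}\Phi^\top$. Write the last row as $(Y_l,y_l)$. As in Wang et al. (2025b), block multiplication gives
$$Y_{l+1}=Y_l+(uX+Y_l)X^\top AX,\qquad y_{l+1}=y_l+(uX+Y_l)X^\top A\begin{bmatrix}\phi(s)\\0\end{bmatrix}.$$
Put $h_l=\Phi^\top(uX+Y_l)^\top$. Then $h_0=h$, $h_{l+1}=Mh_l$, and $y_{l+1}=y_l-\phi(s)^\top Kh_l$. Summing gives $\hat v_L=\Phi KSh$, so $\Phi^\top\delta_L=\Phi^\top r-GSh$. Since $G=I-M+N$ and $(I-M)S=I-M^L$, we obtain (1). Applying the two expressions for $R$ to $x$ gives (2).

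If $\|R\|\le1/2$, then $GS=I-R$ is invertible. The matrix $W=I-M=G-N$ commutes with $S$, so $GWG^{-1}=(I-R)W(I-R)^{-1}$. Therefore
$$NG-GN=GW-WG=(WR-RW)(I-R)^{-1}G,$$
which gives (3). ∎

### A.2 Lemma 2

**Part (a).** Define real matrices $a,b$ by
$$B_1^\top+\gamma B_2^\top=I+\frac{2\gamma}{1-\gamma}a,\qquad B_1^\top-\gamma B_2^\top=I-\frac{2\gamma}{1+\gamma}b.$$
Then
$$H(U)\doteq\gamma^{-1}(I-G)^\top=U^\top-\Gamma(U)(I-\gamma U^\top),\qquad \Gamma(U)\doteq\frac{(I+U)a}{1-\gamma}-\frac{(I-U)b}{1+\gamma}.$$
We assume $\rho(H)\le1$ on $\mathcal U$ and must show $a=b=0$.

*Step 1: the planar problem.* Suppose $a,b$ are $2\times2$ and $\rho(H(O))\le1$ whenever $O$ is $\pm I$, a quarter turn $\pm T$, or a reflection. We claim $a=b=0$.

Since $H(I)=I-2a$ and $H(-I)=2b-I$, the eigenvalues of $a$ and $b$ have nonnegative real parts. Their traces and determinants are therefore nonnegative.

Using $T^2=-I$, we have
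$$H(T)T=I+\Gamma(T)(\gamma I-T),\qquad \Gamma(T)=(I+T)\Bigl(\frac a{1-\gamma}+\frac{Tb}{1+\gamma}\Bigr).$$
In dimension two, $\det(I+X)=1+\operatorname{tr}X+\det X$ and $\det(X+Y)+\det(X-Y)=2\det X+2\det Y$. Hence
$$\frac{\det H(T)+\det H(-T)}2=1+\frac{1+\gamma}{1-\gamma}\operatorname{tr}a+\frac{1-\gamma}{1+\gamma}\operatorname{tr}b+2(1+\gamma^2)\Bigl[\frac{\det a}{(1-\gamma)^2}+\frac{\det b}{(1+\gamma)^2}\Bigr].$$
The left side is at most one. Thus both traces and both determinants vanish, and $a,b$ are nilpotent.

Now let $p,q$ be orthonormal and $O=pp^\top-qq^\top$. Writing $a_{pq}=p^\top aq$ and similarly for the other entries, in this basis
$$H(O)=\begin{bmatrix}1-2a_{pp}&-2\frac{1+\gamma}{1-\gamma}a_{pq}\\[2pt]2\frac{1-\gamma}{1+\gamma}b_{qp}&-1+2b_{qq}\end{bmatrix}.$$
The spectral bound implies $\det(I\pm H)\ge0$. Since $b_{qq}=-b_{pp}$, for every unit $p$,
$$\tfrac14\det(I-H)=p^\top(a+ab)p\ge0,\qquad \tfrac14\det(I+H)=p^\top(ab-b)p\ge0.\tag{4}$$

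Suppose $a\ne0$. Choose an orthonormal basis with $a=\alpha e_1e_2^\top$ and $\alpha\ne0$. The first form in (4) is $\alpha p_1(b_{21}p_1+(1+b_{22})p_2)$, so $b_{22}=-1$ and $b_{11}=1$.

For $p=e_1$, the matrix $H(O)$ now has trace $-2$, so both its eigenvalues are $-1$. Thus $\det(I+H)=0$, which gives $b_{21}=1/\alpha$. Then $\det b=0$ gives $b_{12}=-\alpha$. The second form in (4) becomes $p_2^2-p_1p_2/\alpha$, which takes negative values. This contradiction shows $a=0$.

Now (4) and $\operatorname{tr}b=0$ make $b$ skew-symmetric. Being nilpotent, it is zero.

*Step 2: reduction to planes.* Return to dimension $n$, and let $\mathcal V$ be a plane with $a\mathcal V\subseteq\mathcal V$. Since $n\ge5$, there is a unit vector $y\perp\mathcal V+b\mathcal V$.

For each $O$ of Step 1, acting on $\mathcal V$, set $U=O\oplus O'$. On $\mathcal V^\perp$, take $O'=I-2yy^\top$ if $O$ is a quarter turn, and $O'=I$ otherwise. Then $U$ has the spectrum of the identity, one transposition, two disjoint transpositions, or a 4-cycle. So $U\in\mathcal U$.

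Let $\Pi$ be the orthogonal projection onto $\mathcal V$. For $x\in\mathcal V$, the choice of $y$ gives $(I-U)bx=(I-O)\Pi bx$. Hence $H(U)$ preserves $\mathcal V$, and its restriction is the planar matrix $H(O)$ built from $a|_{\mathcal V}$ and $\Pi b|_{\mathcal V}$. By Step 1, both of these vanish.

Every nonzero real matrix $a$ is nonzero on some invariant plane:

- If it has a nonreal eigenvalue, use the real and imaginary parts of an eigenvector.
- If its spectrum is real and contains a nonzero eigenvalue, use the first two vectors of a Schur basis starting with that eigenvalue.
- If it is nilpotent, use $x$ and $ax$ with $a^2x=0\ne ax$.

Therefore $a=0$. Every plane is then invariant, so every planar compression of $b$ vanishes, and $b=0$.

**Part (b).** If the claim fails, there are $B^k=B^{\rm TD}+t_k(X_k,Y_k)$ with $t_k\downarrow0$, $(X_k,Y_k)\to(X,Y)\ne0$, and $\varrho(B^k)\le\gamma+o(t_k)$.

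Let $U\in\mathcal U$ be orthogonal, with simple eigenvalue $\lambda$ and unit eigenvector $z$. By (S3), $I-G(U)$ has an eigenvalue of modulus
$$\gamma-t_k\operatorname{Re}(z^*W_\lambda z)+o(t_k),\qquad W_\lambda\doteq(\bar\lambda-\gamma)(X+\gamma\bar\lambda Y).$$
Thus $\operatorname{Re}(z^*W_\lambda z)\ge0$.

Conjugates of a transposition allow $\lambda=-1$ with any real unit $z$. So $X-\gamma Y$ has negative semidefinite symmetric part.

Conjugates of 4-cycles and 3-cycles allow $\lambda=i$ and $\lambda=\zeta\doteq e^{2\pi i/3}$, with $z=(x\pm iy)/\sqrt2$ for any orthonormal $x,y$. Write $W_\lambda=W'_\lambda+iW''_\lambda$ with real $W'_\lambda,W''_\lambda$. For these two eigenvalues we obtain
$$|x^\top(W''_\lambda-W_\lambda''^\top)y|\le x^\top W'_\lambda x+y^\top W'_\lambda y.\tag{5}$$
Since $W_i=-\gamma(X+Y)+i(\gamma^2Y-X)$, this gives $\operatorname{tr}(X+Y)\le0$.

At $U=I$, the inequality $\operatorname{tr}(I-G)\le n\varrho(B^k)$ gives $\operatorname{tr}(X+\gamma Y)\ge0$. But
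$$X+\gamma Y=\frac{2\gamma}{1+\gamma}(X+Y)+\frac{1-\gamma}{1+\gamma}(X-\gamma Y).$$
Hence $X+Y$ and $X-\gamma Y$ both have trace zero, and the latter is skew-symmetric.

By (5), any two eigenvalues of the symmetric part of $X+Y$ have nonpositive sum. Their total is zero and $n\ge3$, so all of them vanish. Thus $X$ and $Y$ are skew-symmetric.

Now (5) gives $W''_i=W''_\zeta=0$. The first equality says $X=\gamma^2Y$. Then $W_\zeta=\gamma(\bar\zeta^2-\gamma^2)Y$, and the second says $Y=0$. This contradicts $(X,Y)\ne0$. ∎

### A.3 Lemma 3

**(a)** For each nonzero $x$, the set $\mathcal U$ has nonempty interior in the affine space $\{U:Ux=x\}$. So the polynomial $f$ vanishes on every real matrix with eigenvalue $1$. If $U$ has $n$ distinct nonzero real eigenvalues, then $t\mapsto f(tU)$ has at least five roots and is zero. Such matrices form a nonempty open set.

**(b)** Otherwise $\operatorname{tr}G$ and $\operatorname{tr}G^2$ vanish identically by (a). The linear part of $\operatorname{tr}G$ gives $B_1=B_2^\top$, and its quadratic part makes $B_2$ skew-symmetric. Then $\operatorname{tr}G(0)^2=-\|B_1\|_F^2=0$, so $B=0$.

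**(c)** By (a), $GN=NG$ for all real $U$. Take $U=XY^\top$ with $X,Y\in\mathbb R^{n\times j}$. Then
$$N=\gamma X\bigl(Y^\top F_1+\gamma(Y^\top F_2Y)X^\top\bigr).$$
Choose $j=2$ if $F_1=0$ and $F_2$ is skew-symmetric, and $j=1$ otherwise. In both cases, $\operatorname{range}N=\operatorname{range}X$ for a dense set of $(X,Y)$.

The matrix $G=K-\gamma XY^\top K$ commutes with $N$, so it preserves this range. Hence the columns of
$$KX=B_1X+\gamma B_2YX^\top X$$
lie in $\operatorname{range}X$. By continuity, this holds for all $Y$ and all $X$ of full column rank.

Taking $Y=0$ shows that $B_1$ preserves every $j$-dimensional subspace, so $B_1=bI$. The range of $B_2$ then lies in every such subspace, so $B_2=0$. In particular, $b\ne0$.

It follows that $U$ commutes with $N$. Cancelling an invertible $U$ and using continuity, $U$ commutes with $F_1+\gamma F_2U^\top$. The linear part of this identity gives $F_1=fI$. The quadratic part is $UF_2U^\top=F_2U^\top U$. Taking $U=xy^\top$ with orthonormal $x,y$ and applying both sides to $y$ gives $F_2y=0$. ∎

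### A.4 Lemma 4

Put $\eta_k=\epsilon_k+\beta^{L_k}$. If the claim fails, pass to a subsequence with $\|F^k\|/\eta_k\to\infty$. Eventually $B^k\ne0$, since $B=0$ gives $R=I$. We may assume $B^k/\|B^k\|\to\hat B$ and $F^k/\|F^k\|\to\hat F$. Let $\hat G,\hat N$ be the corresponding matrices.

Call $U$ *good* if $\|R_k(U)\|=O(\eta_k)$ along some subsequence. By Fatou's lemma, almost every $U$ is good. At a good $U$, dividing (3) by $\|B^k\|\|F^k\|$ gives $\hat G\hat N=\hat N\hat G$. Good matrices are dense in $\mathcal U$, so Lemma 3(c) gives $\hat N=f\gamma U$ with $f\ne0$.

The eigenvalue hypothesis holds on a nonempty relatively open subset of $\mathcal U$. Choose a good invertible $U$ in it. For large $k$, there is an eigenpair $(\lambda_k,x_k)$ of $M_k(U)$ with $|\lambda_k|<\beta$ and $\|x_k\|=1$. We have $|s_{L_k}(\lambda_k)|\ge(1-\beta)/2$ and $\|N_kx_k\|\ge c\|F^k\|$. The second identity in (2) now gives $\|F^k\|=O(\eta_k)$ along a subsequence, a contradiction. ∎

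### A.5 Theorem 1

Suppose the theorem fails. Then there are $\theta_k$ and $L_k\ge k$ with
$$\epsilon_k\doteq\mathcal E_{L_k}(\theta_k)<k^{-1}\bigl(\gamma+d(\theta_k)/k\bigr)^{L_k}.\tag{6}$$
We pass to subsequences freely and often omit $k$. Note that $\epsilon=o(\beta^L)$ for every $\beta>\gamma$.

Using rewards $\pm r$ and $0$ in (1) gives $\|R\|\le\epsilon$ and, for large $k$, $\|g\|\le2\epsilon$ on $\mathcal U$. By Lemma 3(a), $u\mapsto\max_{\mathcal U}\|g\|$ is a norm. Hence $\|u\|=O(\epsilon)$.

*Step 1: the parameters are bounded.* Suppose $\sigma\doteq\|(B,F)\|\to\infty$. We have $B\ne0$, and may assume
$$B/\|B\|\to\hat B,\qquad F/\sigma\to\hat F,\qquad \|B\|/\sigma\to\alpha.$$
Then $M/\sigma\to\hat N-\alpha\hat G$. Dividing (3) by $\sigma\|B\|$ shows that $\hat G$ and $\hat N$ commute on $\mathcal U$.

By (2), every eigenpair of $M$ with $\|x\|=1$ satisfies
$$\tfrac12\le|s_L(\lambda)|\,\|Gx\|\le\tfrac32.\tag{7}$$
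We also have $|s_L(\lambda)|\le\frac32\max\{3,|\lambda|\}^{L-1}$ always, and $|s_L(\lambda)|\ge\frac12|\lambda|^{L-1}$ when $|\lambda|\ge3$.

If $\hat F=0$, then $\alpha=1$. Lemma 3(b) gives a $U$ at which $M$ has an eigenvalue with $|\lambda|\ge c\sigma$. Then $\|Gx\|\ge|1-\lambda|-\|N\|\to\infty$, contradicting (7).

If $\hat F\ne0$, Lemma 3(c) gives $\hat G=b(I-\gamma U)$ and $\hat N=f\gamma U$, with $b,f\ne0$. Fix a triangular stochastic $U$ whose eigenvalues include $0,\frac12,1$. Since $\hat G$ is invertible, (7) yields
$$c/\|B\|\le|s_L(\lambda)|\le C/\|B\|\quad\text{for every eigenvalue $\lambda$ of }M(U).\tag{8}$$
Here $M/\sigma\to-\alpha bI+(\alpha b+f)\gamma U$. There are two cases.

- If $\alpha b+f\ne0$, the limit has three distinct real eigenvalues, hence two with different moduli. The ratio of the corresponding values of $|s_L|$ tends to infinity, contradicting (8).
- If $\alpha b+f=0$, then $\alpha>0$. Both $\|B\|$ and all the moduli $|\lambda|$ tend to infinity, again contradicting (8).

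We may therefore assume $(B,F)\to(B^*,F^*)$.

*Step 2: $F$ is exponentially small.* Choose a singular $U\in\mathcal U$ and a unit $z$ with $z^\top U=0$. Then $z^\top N=0$, so $z^\top M^L=z^\top R$.

If every eigenvalue of $M_*(U)$ had modulus greater than some $\beta>\gamma$, then (S1) would give
$$1\le\|R\|\,\|M^{-L}\|\le C\epsilon\beta^{-L}\to0.$$
So $M_*(U)$ has an eigenvalue of modulus at most $\gamma$. Lemma 4 gives $\|F\|=O(\beta^L)$ for every $\beta\in(\gamma,1)$.

*Step 3: the limit is TD.* By (2), every eigenvalue of every $M(U)$ satisfies
$$|\lambda|^L\le\epsilon+C\|F\|\,|s_L(\lambda)|.\tag{9}$$
Since $|s_L(\lambda)|\le L\max\{1,|\lambda|^L\}$ and $L\|F\|\to0$, we have $|\lambda|<1$ for large $k$. Then $|\lambda|^L=O(L\beta^L)$ for every $\beta\in(\gamma,1)$. Passing to the limit gives $\varrho(B^*)\le\gamma$. By Lemma 2(a), $\theta_k\to\theta^{\rm TD}$.

*Step 4: the local contradiction.* Now $M_*(U)=\gamma U$ is singular for some $U$. Lemma 4 therefore gives $\|F\|=O(\epsilon+(\gamma/2)^L)$. All eigenvalues eventually have modulus at most $(1+\gamma)/2$, so $|s_L(\lambda)|\le C$. By (6) and (9),
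$$\max_{\mathcal U}\rho(M)^L=o\bigl((\gamma+d(\theta_k)/k)^L\bigr).$$
For large $k$, it follows that
$$\max_{\mathcal U}\rho(M)\le e^{-1/L}\bigl(\gamma+d(\theta_k)/k\bigr)\le\gamma+d(\theta_k)/k-\frac{\gamma}{2L}.$$
Both $u$ and $F$ are exponentially small. By (S2),
$$\varrho(B)\le\gamma+\frac1k\|B-B^{\rm TD}\|-\frac{\gamma}{2L}+o(1/L).$$
This contradicts Lemma 2(b). ∎

### A.6 Lemma 5

On a small closed ball around $\theta$, we have $\rho(M(U))<\beta$ for every $U\in\mathcal U$. Then (S1) gives $\|M^l\|\le C\beta^l$. By the product rule, the parameter derivative of $M^l$ has norm at most $Cl\beta^{l-1}$. Both bounds are summable, so differentiating $\hat v_L=\Phi KSh$ proves the claim. ∎

### A.7 Lemma 6

The polynomials of degree at most $k$ on $O(n)$ form a translation-invariant space of dimension $m\le(k+1)^{n^2}$. For an orthonormal basis $(f_j)$, the function $\sum_jf_j^2$ is translation invariant and hence equals $m$. Thus every $f$ in this space satisfies
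$$\|f\|_\infty^2\le m\|f\|_2^2\le m\|f\|_\infty\|f\|_1,$$
so $\|f\|_\infty\le m\|f\|_1$.

Next fix $\Phi$. The variable $x=(P,r)$ ranges over a convex body $\mathcal K$ of dimension $n^2$. Let $x_0$ maximize $|f|$, and put $t=1/(4k^2)$. Markov's inequality states that $\max_{[0,1]}|p'|\le2k^2\max_{[0,1]}|p|$ for polynomials of degree at most $k$. Applied along segments from $x_0$, it gives $|f|\ge\frac12|f(x_0)|$ on $x_0+t(\mathcal K-x_0)$. Hence
$$\mathbb E_x|\omega f|\ge\tfrac12|f(x_0)|\,t^{n^2}\,\mathbb E_x\bigl|\omega(x_0+t(x-x_0))\bigr|.$$

Let $j$ be the degree of the nonzero polynomial $\omega$ in affine coordinates on $\mathcal K$. The top homogeneous part of $\omega(x_0+t(x-x_0))$ is $t^j$ times that of $\omega$. By equivalence of norms on polynomials of degree at most $j$, the last expectation is at least $ct^j$.

So $\max_x|f(x,\Phi)|\le k^C\mathbb E_x|\omega f|$ for each $\Phi$. Averaging over $\Phi$ and using the first paragraph completes the proof. ∎

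### A.8 Lemma 7

We have $\min_s\mu(s)\ge\min_{i,j}P_{ij}\ge\prod_{i,j}P_{ij}$ and $|\det P|\le1$. The least singular value of $P$ is at least $c|\det P|$. For either error $\varepsilon=\varepsilon^\star$, we therefore have
$$\|\varepsilon\|_\mu\ge c|\omega|\,\|\delta_L\|,\qquad \|P^\top D_\mu\varepsilon\|\ge c|\omega|\,\|\delta_L\|.\tag{10}$$
The entries of $\delta_L$ are polynomials of degree $O(L)$ in the task. Lemma 6 and $\nu\ge\kappa\nu_0$ thus prove the claim for $\ell^{\rm val}_L$ and $\ell^{\rm Bell}_L$.

Now let $\ell_L=\bar J_L^\star$, with $\Omega$ compact. Dots denote directional derivatives in $\theta$.

*Step 1: a product bound.* Fix a task and a matrix $Z$. The direction $\dot B_1=\gamma UZ$, $\dot F_1=(I-\gamma U)Z$ leaves $M$ unchanged. Hence
$$\langle\Delta_\tau^\star,\dot\theta\rangle=\gamma\,\varepsilon^\top D_\mu P\Phi ZSh.$$
Maximizing over $\|Z\|\le1$ and using (10) gives $\|\Delta_\tau^\star\|_1\ge c|\omega|\,\|\delta_L\|\,\|Sh\|$. Lemma 6, applied entrywise to $\delta_L(Sh)^\top$, yields
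$$\|\delta_L\|\,\|Sh\|\le\epsilon\doteq L^C\ell_L(\theta)\quad\text{on }\mathcal T.$$
By hypothesis, $\epsilon$ is exponentially small in $L$.

For affine maps $f_1,f_2$ on the reward cube, $\max(\|f_1\|\|f_2\|)\ge c\max\|f_1\|\max\|f_2\|$. This follows by normalization and compactness, since a product of nonzero polynomials is nonzero. Put $m(P,\Phi)=\max_r\|\delta_L\|$. Using rewards $\pm r$ gives $m\ge\|R\|$ and $\max_r\|Sh\|\ge\|S\|$. Therefore
$$m(P,\Phi)\,\|S\|\le C\epsilon.$$

If $\|R\|\le1/2$, then $GS=I-R$ gives $\|S\|\ge c$, so $\|R\|\le m\le C\epsilon<1/2$. Thus $\|R\|$ never equals $1/2$. Since $\mathcal U$ is connected, either $\mathcal E_L(\theta)\le C\epsilon$, as required, or $\|R\|>1/2$ everywhere. In the second case, $\|S\|\le C\epsilon$ everywhere.

*Step 2: the second case is impossible.* Consider the task $\tau_0$ with $P=\bar P$, $\Phi=I$, and a unit reward $r\perp\mathbf 1$, with its sign chosen so that $r^\top g\ge0$. Then $v=r$ and $\hat v_L=O(\epsilon)$, so $\varepsilon=r+O(\epsilon)$ for both updates. Since $r^\top\bar P=0$, at every parameter
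$$r^\top\hat v_L=r^\top(I-M^L)h.$$

Take the direction $\dot B_1=-M$, $\dot F_1=M$, for which $\dot M=M$. Because $M^L=I-(I-M)S=I+O(\epsilon)$,
$$r^\top\dot{\hat v}_L=-L\,r^\top M^Lh\le-L(1-C\epsilon).$$
The matrix $M$ is bounded and $\rho(M)^L\le2$. Expanding powers of its Schur form, in which any product with $n$ strictly triangular factors vanishes, gives $\|M^l\|\le CL^{n-1}$ for $l\le L$. Hence $\|\dot{\hat v}_L\|\le L^C$. It follows that $|\varepsilon^\top\dot{\hat v}_L|\ge L/2$, so $\|\Delta^\star_{\tau_0}\|_1\ge cL$.

On the other hand, $\mu^\top=n^{-1}\mathbf 1^\top(I-P+\bar P)^{-1}$. Therefore
$$\det(I-\gamma P)\det(I-P+\bar P)\,\Delta_\tau^\star$$
is a polynomial of degree $O(L)$ in the task. The scalar prefactor is bounded and equals $1-\gamma$ at $\tau_0$. Lemma 6 gives $\|\Delta^\star_{\tau_0}\|_1\le L^C\ell_L(\theta)$, which is exponentially small. This is a contradiction. ∎

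### A.9 Theorem 2

**(a)** At $\theta^{\rm TD}$, both errors have norm at most $C\gamma^L\|r\|$. By Lemma 5, the gradient has norm at most $C(1+\|r\|)$. Taking expectations proves the claim.

**(b)** Take $c\le(1-\gamma)/2$. If $\ell_L(\theta)>(\frac{1+\gamma}2)^L$, the bound is immediate. Otherwise combine Lemma 7 with Theorem 1.

**(c)** If $\ell_L(\theta)\le\ell_L(\theta^{\rm TD})$, then (a) and (b) give $(1+c\,d(\theta)/\gamma)^L\le CL^C$. Hence $d(\theta)\le C\log L/L<1$ for large $L$, which is the first inequality. Lemma 5 and the mean value theorem give the second. The loss is continuous, and this sublevel set is nonempty, closed, and bounded. So the minimum is attained. ∎

### A.10 Corollary 1

Since $\mathbb E_\nu\Delta_\tau^{\rm MC}=-\frac12\nabla(\ell_L^{\rm val})^2$, every minimizer has $J_L^{\rm MC}(\theta_L)=0$. The upper bound is Theorem 2(c). It remains to prove the lower bound when $\nu=\nu_0$.

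*A parameter with smaller loss.* Take $u=0$, $F=0$, and $B=((1+t)I,0)$, where $t=\gamma\log L/(4L)$. Then $v-\hat v_L=W^Lv$ with $W=(1+t)\gamma P-tI$.

Let $p=\min_{i,j}P_{ij}$ and $\operatorname{sp}(x)=\max_sx_s-\min_sx_s$. We have
$$W\mathbf 1=(\gamma-t(1-\gamma))\mathbf 1,\qquad \operatorname{sp}(Wx)\le\bigl(\gamma(1-p)+t(1+\gamma)\bigr)\operatorname{sp}(x).$$
The subspace $\{\mu^\top x=0\}$ is invariant under $W$, and on it $\|x\|_\infty\le\operatorname{sp}(x)$. Splitting $v$ between this subspace and $\mathbf 1$ gives
$$\|W^Lv\|_\infty\le C\gamma^L\bigl(L^{-(1-\gamma)/4}+L^{(1+\gamma)/4}e^{-pL}\bigr).$$
Each $P_{ij}$ has density at most $n-1$, so $\mathbb Ee^{-2pL}\le C/L$. Hence
$$\ell_L^{\rm val}(\theta_L)\le C\eta_L,\qquad \eta_L\doteq\gamma^LL^{-(1-\gamma)/4}.$$

*Closer parameters cannot attain this loss.* Suppose $\|\theta_L-\theta^{\rm TD}\|=o(\log L/L)$ along a subsequence. The reward is centered with covariance $I/3$, so $\mathbb E_r\|\delta_L\|^2\ge\|R\|^2/3$. By (10) and Cauchy–Schwarz, $\mathbb E[|\omega|\|R\|]=O(\eta_L)$. Lemma 4 with $\beta=\gamma/2$ gives $\|F\|=O(\eta_L)$.

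By Fatou's lemma, there is a $U$ with simple eigenvalue $1$ such that $\|R(U)\|=O(\eta_L)$ along a further subsequence. By (S3), $M(U)$ has an eigenvalue $\lambda=\gamma+o(\log L/L)$. Then (2) gives
$$\gamma^LL^{o(1)}=|\lambda|^L\le\|R\|+C\|F\|=O(\eta_L),$$
a contradiction. ∎

### A.11 Proposition 1

**(a)** Here $\Phi^\top\delta_L=M^L\Phi^\top r$, so Lemma 5 shows that all the losses tend to zero. The set is open because $\varrho$ is continuous. For $B=(\alpha I,-\alpha I)$, we have $G=\alpha(I-\gamma U)(I-\gamma U)^\top$. The eigenvalues of $G/\alpha$ lie in a compact subset of $(0,\infty)$, so $\varrho(B)<1$ for small $\alpha>0$.

**(b)** At $\theta'$, we have $M=\gamma(P-\bar P)$. Since $P\bar P=\bar P^2=\bar P$,
$$\gamma^{-L}\delta_L=(P-\bar P)P^{L-1}r\to(P-\bar P)\mathbf 1\mu^\top r=0.$$
At $\theta^{\rm TD}$, we have $\gamma^{-L}(v-\hat v_L)=P^Lv\to\mathbf 1\mu^\top r/(1-\gamma)$. Dominated convergence proves the claim.

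**(c)** Let $\nu_1$ fix $P=(I+\bar P)/2$ and draw $r,\Phi$ as in $\nu_0$. Put $\nu=(1-t)\nu_0+t\nu_1$.

Take $u=0$, $B=0$, and $F=(xI/\gamma,\,yI/\gamma^2)$ for scalars $x,y$. The prediction and its derivatives in $u$ and $F$ vanish, and $\delta_L=r$. In a direction $\dot B$,
$$\dot{\hat v}_L=(\Phi\dot B_1\Phi^\top+\gamma\Phi\dot B_2\Phi^\top P^\top)\,s_L(I+xP+yPP^\top)\,r.$$
Since $\mathbb E\,\Phi X\Phi^\top=(\operatorname{tr}X/n)I$ and $\mathbb E\,rr^\top=I/3$, we have $J_L^{\rm TD}=0$ whenever
$$f_j(x,y)\doteq\mathbb E_\nu\operatorname{tr}\bigl[D_\mu(P^\top)^j\,s_L(I+xP+yPP^\top)\bigr]=0,\qquad j=0,1.$$

These polynomials have degree at most $L-1$. At $t=1$, their homogeneous parts of degree $L-1$ are
$$\frac1n\Bigl[(x+y)^{L-1}+(n-1)2^{-j}(x/2+y/4)^{L-1}\Bigr],\qquad j=0,1.$$
These two forms have no common nonzero complex root. The resultant of the two degree-$(L-1)$ parts is therefore a nonzero polynomial in $t$. Choose $t\in(0,1)$ outside its roots for all even $L$, which excludes only countably many values. Then $\nu$ satisfies Assumption 1.

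For even $L$, the polynomials $z^{L-1}f_j(x/z,y/z)$ define an odd continuous map from the unit sphere in $\mathbb R^3$ to $\mathbb R^2$. By the Borsuk–Ulam theorem, every such map has a zero. Our choice of $t$ excludes $z=0$ at that zero. Hence $f_0$ and $f_1$ have a common real root. ∎
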